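\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\def\R{\mathbf{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Cognitive Action Laws:\\ Exact Conditions for Finite and Lifelong Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the cognitive action, an exponentially weighted functional that models on-line learning, has a minimum. The existence theorem of Betti, Gori and Melacci gives a sufficient condition on bounded time intervals. We replace it with a necessary and sufficient one, for kinetic terms of any order, and then solve the same problem on the whole half-line. With at least two weights, all nonnegative potentials bounded by a constant plus $\kappa|q|^2/2$, convex or not, admit a lifelong minimizer if and only if a spectral factor $\varphi_\kappa$ satisfies $|\varphi_\kappa|^2>\kappa$ on the closed left half-plane. When this fails, there is a smooth potential for which every trajectory can be improved on a bounded interval. For the fourth-order Cognitive Action Laws the critical value of $\kappa$ is explicit, and it is unchanged if only periodic inputs are allowed. Finally, at every order, asymptotic stability of the free dynamics is incompatible with lifelong existence for all bounded potentials.
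\end{abstract}

\section{Introduction}
An agent that learns from a video stream has no last example. A variational theory of such an agent should therefore be well posed on every time interval, and its optimal trajectories should remain meaningful as the interval grows. The principle of least cognitive action~\cite{BG16} treats the weights of a network as Lagrangian coordinates and the loss as a potential. Betti, Gori and Melacci~\cite{BGM} turned it into a minimization problem with a second-order kinetic term and an exponentially increasing weight. Adapting an argument of Liero and Stefanelli~\cite{LS}, they proved that a minimum exists on $[0,T]$ under conditions that make the quadratic part of the Lagrangian positive definite. They also proposed choosing the coefficients so that the Euler--Lagrange equations, the Cognitive Action Laws (CAL), have stable free dynamics. Betti and Gori~\cite{BG19} later allowed continuous potentials and any weight bounded between two positive constants, with the same positivity assumption and again for finite $T$.

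Two questions remain. First, positive definiteness is only sufficient, and the exact range of admissible coefficients has not been identified. Second, these theorems say nothing about $T\to\infty$. On the half-line the action is usually infinite, and one asks for a trajectory that cannot be improved on any bounded interval, as in Halkin's finite optimality~\cite{Halkin}. For second-order Lagrangians without a weight, infinite-horizon minimizers were studied by Leizarowitz and Mizel~\cite{LM} and by Marcus and Zaslavski~\cite{MZ}. With an increasing exponential weight, they are provided by the weak KAM theory of Mar\`o and Sorrentino~\cite{MS} and of Mitake and Soga~\cite{MiS}, for first-order Lagrangians on compact manifolds. Increasing weights have also been used to stabilize control systems~\cite{Nak}. These results do not cover the cognitive action, whose configuration space is unbounded. There a very large excursion at the start of life can be repaid by a small gain much later, and compactness can be lost.

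In this paper we answer both questions, for kinetic terms of any order. Theorem~\ref{finite} characterizes existence on all finite horizons. Its proof uses classical linear-quadratic tools~\cite{W71,WT,PZ}. The main result, Theorem~\ref{main}, characterizes existence on the half-line in terms of the coefficients and of the growth of the potential, with no convexity assumption. The sufficiency proof uses a storage function, as in the dissipativity approach to turnpike estimates~\cite{Grune}. For necessity we construct a potential that defeats all trajectories at once, including the unbounded ones. It has thin channels that imitate a cost depending on the derivatives, a device known from the approximation of Finsler metrics by Riemannian ones~\cite{BBF}.

The obstruction does not need an irregular input. Theorem~\ref{periodic} shows that beyond the threshold it occurs with a periodic signal. It also shows that, when the free dynamics is stable, an arbitrarily small smooth potential is enough. In the last part of the paper we compute all the conditions for the fourth-order laws of~\cite{BGM}.

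\section{Cognitive action}
Fix $\theta>0$, integers $n,d\ge1$, and a real symmetric matrix $(c_{ij})_{i,j=0}^d$ with $c_{dd}=1$. An \emph{environment} consists of a continuous potential $U\colon\R^n\times\R^m\to[0,\infty)$ and a continuous input $u\colon[0,\infty)\to\R^m$, for some $m$. A \emph{curve} on a compact interval $I$ is a function $q\in H^d(I,\R^n)$, and its \emph{state} is $x=(q,\dot q,\dots,q^{(d-1)})$. The cognitive action is
\begin{equation}
\Gamma_I(q)=\int_I e^{\theta t}\Bigl(\frac12\sum_{i,j=0}^d c_{ij}\,q^{(i)}\cdot q^{(j)}+U(q,u)\Bigr)dt .
\label{action}
\end{equation}
Given an initial state $x^0$, we let $\mathscr K_T$ be the set of curves on $[0,T]$ with $x(0)=x^0$.

The functional of~\cite{BGM} has $d=2$, $c_{22}=\mu$, $c_{11}=\nu$, $c_{12}=\gamma$, $c_{00}=k$ and $c_{01}=c_{02}=0$. Dividing by $\mu>0$, we may take $\mu=1$. The coercivity conditions of \cite[Theorem~1]{BGM} then amount to
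\begin{equation}
\nu>\gamma^2,\qquad k>0 .
\label{coerc}
\end{equation}

Write $D=d/dt$. For differentiable $U$ the Euler--Lagrange equation of~\eqref{action} is $\chi(D)q+\nabla_qU=0$, where
\[
\chi(z)=\sum_{i,j=0}^d c_{ij}\,z^i(-\theta-z)^j .
\]
This polynomial is invariant under $z\mapsto-\theta-z$ and is real on the line $\re z=-\theta/2$. The basic sign condition is
\begin{equation}
\chi(z)\ge0\quad\text{whenever }\re z=-\theta/2 .
\tag{N}\label{N}
\end{equation}

\begin{lemma}\label{factor}
Assume \eqref{N} and let $\kappa\ge0$. There is a unique monic real polynomial $\varphi_\kappa$ of degree $d$, with all roots in $\re z\ge-\theta/2$, such that $\chi(z)+\kappa=\varphi_\kappa(z)\varphi_\kappa(-\theta-z)$. Moreover, there is a quadratic form $P_\kappa$ such that every curve satisfies
\begin{equation}
\sum_{i,j}c_{ij}\,q^{(i)}\cdot q^{(j)}+\kappa|q|^2=|\varphi_\kappa(D)q|^2+(D+\theta)P_\kappa(x).
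\label{square}
\end{equation}
\end{lemma}
\begin{proof}
The roots of $\chi+\kappa$ are symmetric about the line $\re z=-\theta/2$, and those on the line have even multiplicity. Give $\varphi_\kappa$ the roots to the right of the line, and those on it with half their multiplicity. Following~\cite{WT}, observe that $\sum c_{ij}y^iz^j+\kappa-\varphi_\kappa(y)\varphi_\kappa(z)$ vanishes when $y+z+\theta=0$. It therefore equals $(y+z+\theta)\sum_{i,j<d}p_{ij}y^iz^j$ for a symmetric matrix $(p_{ij})$. Take $P_\kappa(x)=\sum_{i,j<d}p_{ij}\,q^{(i)}\cdot q^{(j)}$.
\end{proof}

\begin{theorem}\label{finite}
The action $\Gamma_{[0,T]}$ has a minimum on $\mathscr K_T$ for every $T>0$, every $x^0$ and every environment if and only if \eqref{N} holds and $P_0$ is positive semidefinite. Otherwise its infimum is $-\infty$ for $U=0$, every $x^0$ and all large $T$. If $(c_{ij})$ is positive definite, in particular under~\eqref{coerc}, then \eqref{N} holds and $P_0$ is positive definite.
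\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The two conditions have separate roles. Condition~\eqref{N} prevents the action from being lowered indefinitely by oscillations inside the interval. The sign of $P_0$ prevents this at the free endpoint. Neither requires the Lagrangian to be bounded from below.

\section{Infinite horizon and lifelong minimizers}
A curve is \emph{minimal} on $I$ if it minimizes $\Gamma_I$ among the curves with the same states at the two ends of $I$. It is then minimal on every subinterval. A \emph{lifelong minimizer} is a function on $[0,\infty)$ that is minimal on $[0,T]$ for every $T$. This is a weak requirement, since a trajectory that violates it is beaten by one that agrees with it from some time on.

We say that an environment has \emph{growth} $\kappa\ge0$ if, for some $M\ge0$,
\begin{equation}
0\le 2U(q,u(t))\le M+\kappa|q|^2\qquad\text{for all }q\in\R^n,\ t\ge0 .
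\label{growth}
\end{equation}
Bounded potentials have growth $0$.

\begin{theorem}\label{main}
Let $n\ge2$ and $\kappa\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] In every environment of growth $\kappa$, every $x^0$ is the initial state of a lifelong minimizer with bounded state.
\item[(b)] Every environment of growth $\kappa$ with $U$ and $u$ of class $C^\infty$ has at least one lifelong minimizer, bounded or not, from some initial state.
\item[(c)] Condition \eqref{N} holds, and $|\varphi_\kappa(z)|^2>\kappa$ whenever $\re z\le0$.
\end{enumerate}
Under \textup{(c)} there are constants $C$ and $t_0$, depending only on $\theta$, $(c_{ij})$, $\kappa$ and $n$, with the following properties. The minimizer in \textup{(a)} can be chosen so that
\begin{equation}
|x(t)|^2\le C\bigl(M+e^{-\theta t}|x^0|^2\bigr).
\label{bound}
\end{equation}
If $P_0$ is positive definite, then for $T\ge t_0$ every minimizer on $\mathscr K_T$ satisfies \eqref{bound} on $[0,T]$, and every sequence of these with $T\to\infty$ has a subsequence whose states converge locally uniformly to those of a lifelong minimizer.
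\end{theorem}
\begin{proof}
See Appendix A. The assumption $n\ge2$ is used only for (b)$\Rightarrow$(c).
\end{proof}

Condition (c) can be read as follows. By~\eqref{square}, in the potential $\kappa|q|^2/2$ a trajectory pays for the effort $|\varphi_\kappa(D)q|^2$. By lowering the potential along a thin channel, the environment can refund up to $\kappa|q|^2$ of this effort. The spiral $e^{\lambda t}$, in a plane of weights, can thus be made free of charge when $|\varphi_\kappa(\lambda)|^2\le\kappa$. If $\re\lambda\le0$, this spiral does not shrink as one goes back in time, and the distant future keeps its influence on the beginning of life.

The counterexample in Theorem~\ref{main} uses the input $u(t)=t$. When \eqref{N} fails, $U=0$ is already a counterexample. In the following two cases a periodic input is enough.

\begin{theorem}\label{periodic}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] Assume \eqref{N}, and suppose that $|\varphi_\kappa(\lambda)|^2<\kappa$ for some $\lambda$ with $\re\lambda\le0$. Then some environment of growth $\kappa$ with a smooth periodic input has no lifelong minimizer. Its potential is $C^1$, and $\nabla_qU$ is globally Lipschitz in $q$.
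\item[(ii)] Suppose that all roots of $\chi$ have negative real part, and let $\epsilon>0$. Then some environment with a smooth periodic input has no lifelong minimizer, although $U\in C^\infty$, $0\le U\le\epsilon$ and $|\nabla_qU|\le\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The failure is visible on finite horizons as well. Suppose that the conditions of Theorem~\ref{finite} hold. In any of these counterexamples, the states $x_T$ of the minimizers on $\mathscr K_T$ satisfy
\begin{equation}
\max_{0\le t\le1}|x_T(t)|\longrightarrow\infty\qquad\text{as }T\to\infty ,
\label{blowup}
\end{equation}
because otherwise Lemma~\ref{minimal}(iii) in the Appendix would produce a lifelong minimizer.

\section{The case of fourth-order laws}
We now return to the functional of~\cite{BGM}, with $\mu=1$. Put $a=\nu-\theta\gamma$ and $y=z(z+\theta)$, so that $\chi=y^2-ay+k$. For $\varphi(z)=z^2-sz+p$, expansion gives
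\[
\varphi(z)\varphi(-\theta-z)=y^2-(s^2+\theta s-2p)\,y+p\,(p+\theta s+\theta^2).
\]
Hence this product equals $\chi+\kappa$ exactly when $p=p(s)$ and $K(s)=k+\kappa$, where
\[
p(s)=\tfrac12(s^2+\theta s-a),\qquad K(s)=p(s)\bigl(p(s)+\theta s+\theta^2\bigr).
\]

\subsection{Finite horizons}
\begin{proposition}\label{explicit1}
Let $\Delta=k+a\theta^2/4+\theta^4/16$. The conditions of Theorem~\ref{finite} hold if and only if
\[
\Delta\ge0,\qquad a+\tfrac12\theta^2+2\sqrt\Delta\ge0,\qquad s_0+\gamma\ge0,\qquad 0\le p(s_0)\le(s_0+\theta)(s_0+\gamma),
\]
where $s_0=\bigl(a+\tfrac12\theta^2+2\sqrt\Delta\,\bigr)^{1/2}-\theta$.
\end{proposition}
\begin{proof}
Since $\chi(-\theta/2+i\omega)=\omega^4+(a+\theta^2/2)\omega^2+\Delta$, the first two inequalities are equivalent to \eqref{N}. When they hold,
\[
\varphi_0(z)=(z+\theta/2)^2-(s_0+\theta)(z+\theta/2)+\sqrt\Delta=z^2-s_0z+p_0,\qquad p_0=p(s_0).
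\]
Matching coefficients in~\eqref{square} gives
$P_0(x)=p_0(s_0+\theta)|q|^2-2p_0\,q\cdot\dot q+(s_0+\gamma)|\dot q|^2$.
As $s_0+\theta\ge0$, the last two conditions say that the diagonal entries and the determinant of this form are nonnegative.
\end{proof}

As $k\to\infty$ we have $s_0\to\infty$ and $p(s_0)\sim s_0^2/2$. Thus, in contrast with~\eqref{coerc}, every pair $(\nu,\gamma)\in\R^2$ is admissible for large $k$. For example, with $\theta=1$, $\gamma=0$ and $\nu=-2$, the exact condition is $k\ge8$. The choice $\nu=\gamma=k=0$ is admissible too.

\subsection{Critical growth}
Write $r_+=\max\{r,0\}$, let $s_c=\min\{s\ge0: p(s)\ge0\}$, and define
\begin{gather*}
k_c=\tfrac14(-a)_+\bigl((-a)_++2\theta^2\bigr),\\
G(s)=\theta(s+\theta)p(s)+\tfrac14(\theta s-a)_+^2,\qquad H(s)=p(s)^2-\tfrac14(\theta s-a)_+^2 .
\end{gather*}
Then $K=G+H$. On $[s_c,\infty)$ the function $p$ is nonnegative and increasing, and both $K$ and $G$ increase strictly from $k_c$ to $\infty$. If $k>k_c$, let $s_*>s_c$ solve the piecewise cubic equation $G(s_*)=k$, and put $\kappa_*=H(s_*)$. If $k\le k_c$, put $\kappa_*=0$.

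\begin{proposition}\label{explicit2}
Condition \textup{(c)} of Theorem~\ref{main} holds if and only if $\kappa<\kappa_*$. In particular, for $\kappa=0$ it holds if and only if $k>k_c$. If \eqref{N} holds and $\kappa>\kappa_*$, then Theorem~\ref{periodic}\textup{(i)} applies.
\end{proposition}
\begin{proof}
Both roots of $\varphi(z)=z^2-sz+p(s)$ have positive real part exactly when $s>s_c$. In that case, by the maximum principle for $1/\varphi$,
\[
\min_{\re z\le0}|\varphi(z)|^2=\min_{\omega\in\R}\bigl(\omega^4-(\theta s-a)\omega^2+p(s)^2\bigr)=H(s)>0 .
\]
If $k>k_c$, then $\kappa_*>0$, and the factorization with $K(s)=k$ shows that \eqref{N} holds. So we may assume \eqref{N}.

If $k+\kappa\le k_c$, then $\kappa_*=0$ and $\varphi_\kappa$ has a root in $\re z\le0$, which gives the claims. Otherwise $\varphi_\kappa$ corresponds to the solution $s>s_c$ of $K(s)=k+\kappa$, and
\[
\min_{\re z\le0}|\varphi_\kappa(z)|^2-\kappa=H(s)-\kappa=k-G(s).
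\]
This is negative if $k\le k_c$. If $k>k_c$, it has the sign of $s_*-s$, hence of $K(s_*)-K(s)=\kappa_*-\kappa$.
\end{proof}

For example, $\theta=1$, $\nu=2$, $\gamma=0$, $k=6$ give $s_*=2$ and $\kappa_*=4$. With these coefficients, lifelong minimizers exist in every environment of growth $\kappa<4$, and some environment of growth $4$ has none. Since $\kappa_*$ is always finite, no choice of coefficients extends \cite[Theorem~1]{BGM} to the half-line for all nonnegative potentials.

\subsection{Free dynamics}
We have $\chi(z)=z^4+2\theta z^3+(\theta^2-a)z^2-\theta az+k$. By the Routh--Hurwitz criterion \cite[Lemma~1]{BGM}, the free dynamics is asymptotically stable exactly when
\[
0<k<k_c .
\]
Stability and lifelong existence for all bounded potentials therefore lie on opposite sides of the same number $k_c$. Both sides meet the region~\eqref{coerc}: for instance, $\theta=3$, $\nu=2$, $\gamma=1$ give $k_c=19/4$.

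The coefficients selected in \cite[Proposition~1]{BGM} have $a<0$ and $0<k<a^2/4$. They are on the stable side, so Theorem~\ref{periodic}(ii) applies to them. The potential used in~\cite{BGM} for visual features is bounded, so after adding a constant it has bounded lifelong minimizers for every continuous video as soon as $k>k_c$. We do not claim that this particular potential is a counterexample when $k\le k_c$.

\section{Conclusions}
We have found necessary and sufficient conditions for the cognitive action to have a minimum on all finite horizons and on the half-line. Positive definiteness of the quadratic part is not necessary for the first property and is not sufficient for the second. Stability of the free dynamics makes forward integration of CAL convenient, but it allows the minimizers to diverge as in~\eqref{blowup}, and raising the order of the kinetic term does not help.

Our results concern constant coefficients, so they do not cover the reset policy of~\cite{BGM}, and they do not provide a causal algorithm. We also leave open the exact threshold for a single weight, and whether periodic counterexamples exist at the threshold itself.

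\appendix
\section{Proofs of theorems}
Unless stated otherwise we assume \eqref{N}, fix $\kappa\ge0$, and write $\varphi=\varphi_\kappa$ and $w=\varphi(D)q$. In companion form,
\[
\dot x=Ax+Bw ,
\]
where $(A,B)$ is controllable, $\|B\|=1$, $\varphi(A)=0$, and the eigenvalues of $A$ are the roots of $\varphi$. We call a curve \emph{free} where $w=0$, and we call $\int e^{\theta t}|w|^2dt$ its \emph{effort}. Weak convergence in $H^d$ implies uniform convergence of $x$ and weak $L^2$ convergence of $w$. The positive constants $C$ and $c$ depend only on $\theta$, $(c_{ij})$, $\kappa$ and $n$.

A \emph{connector} is the polynomial of degree at most $2d-1$ that has a given state $\xi$ at one end of an interval and state $0$ at the other, extended by zero beyond the latter. For intervals of fixed length its $H^d$ norm is $O(|\xi|)$.

Under~\eqref{growth}, define the \emph{rebate} $\rho(t,q)=M+\kappa|q|^2-2U(q,u(t))$, so that
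\begin{equation}
0\le\rho\le M+\kappa|q|^2 .
\label{rebate}
\end{equation}
Every continuous $\rho$ satisfying \eqref{rebate} arises in this way, with $u(t)=t$. By~\eqref{square}, $2\Gamma_I$ differs from
\[
J_I^\rho(q)=\int_I e^{\theta t}\bigl(|w|^2-\rho(t,q)\bigr)dt
\]
by terms that depend only on $I$ and the end states. The two functionals thus have the same minimal curves. Translating $I$, $q$ and $\rho$ in time multiplies $J$ by a positive constant, so we may choose the origin of time freely.

\subsection{Preliminary estimates}
The first lemma is a form of controllability with vanishing energy~\cite{PZ}.

\begin{lemma}\label{gram}
For $L\ge1$, let $N_L(\xi)^2$ be the least effort of a curve on $[-L,0]$ from state $0$ to state $\xi$. Then $N_L$ is a norm, and $N_L(\xi)\le\eta_L|\xi|$ with $\eta_L\downarrow0$ as $L\to\infty$. The least effort $E$ from $\xi_-$ to $\xi$ on $[-L,0]$ satisfies
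\begin{equation}
\bigl|\sqrt E-N_L(\xi)\bigr|\le Ce^{-\theta L/2}|\xi_-| .
\label{steer}
\end{equation}
\end{lemma}
\begin{proof}
We have $N_L(\xi)^2=\xi\cdot\mathcal G_L^{-1}\xi$, where $\mathcal G_L=\int_0^Le^{\theta r}e^{rA}BB^{\mathsf T}e^{rA^{\mathsf T}}dr$. For $\xi\ne0$, the function $e^{\theta r/2}B^{\mathsf T}e^{rA^{\mathsf T}}\xi$ is nonzero by controllability. It is an exponential polynomial whose exponents have nonnegative real part, so it is not in $L^2(0,\infty)$. Hence $\xi\cdot\mathcal G_L\xi\uparrow\infty$, and by monotonicity and compactness this is uniform on the unit sphere. Inequality~\eqref{steer} follows by adding or subtracting a connector on $[-L,-L+1]$.
\end{proof}

\begin{lemma}\label{minimal}
Assume \eqref{rebate}, and let $q$ be minimal on $[0,T]$, with $T\ge1$.
\begin{enumerate}
\item[(i)] For $1\le t\le T$,
\[
\mathcal E(t):=\int_0^te^{\theta(r-t)}\bigl(|w|^2-\kappa|q|^2\bigr)dr\le\frac M\theta+Ce^{-\theta t}|x(0)|^2+2\eta_t^2|x(t)|^2 .
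\]
\item[(ii)] With a constant $C_T$ that does not depend on $\rho$, $M$ or $q$,
\[
\|q\|_{H^d(0,T)}+\max_{[0,T]}|x|\le C_T\bigl(\sqrt M+\max_{[0,1]}|x|\bigr).
\]
\item[(iii)] Let $q_j$ be minimal on $[0,T_j]$ for a fixed $\rho$, with $T_j\to\infty$ and $\max_{[0,1]}|x_j|$ bounded. Then a subsequence converges weakly in $H^d_{\rm loc}$ to a lifelong minimizer.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\rho\ge0$, the value $J^\rho_{[0,t]}(q)$ is at most the least effort from $x(0)$ to $x(t)$. By Lemma~\ref{gram} this is at most $(e^{\theta t/2}\eta_t|x(t)|+C|x(0)|)^2$. Now use the upper bound in~\eqref{rebate}.

(ii) Put $W(t)=\int_0^t|w|^2$, $S(t)=\int_0^t|x|^2$ and $M'=M+\max_{[0,1]}|x|^2$. On $[1,T]$, part (i) and the state equation give
\[
W\le C_T(M'+S+|x|^2),\qquad |x|^2\le M'+2\|A\|S+2\sqrt{SW}.
\]
By Young's inequality, $W+|x|^2\le C_T(M'+S)$ with a larger $C_T$. As $\dot S=|x|^2$ and $S(1)\le M'$, Gronwall's lemma gives the claim.

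(iii) By (ii) and a diagonal argument, a subsequence has a weak limit $q$. Let $y$ have the end states of $q$ on $[0,T]$. Adding connectors, we obtain curves $y_j$ with the end states of $q_j$ such that $y_j\to y$ in $H^d$. On $[0,T]$ we then have $J^\rho(q)\le\liminf J^\rho(q_j)\le\lim J^\rho(y_j)=J^\rho(y)$.
\end{proof}

\subsection{Existence}
\noindent{\bf Proof of Theorem~\ref{finite}}:
Take $\kappa=0$. Under \eqref{N}, identity~\eqref{square} gives
\begin{equation}
2\Gamma_{[0,T]}(q)=\int_0^Te^{\theta t}\bigl(|w|^2+2U\bigr)dt+e^{\theta T}P_0(x(T))-P_0(x(0)).
\label{split}
\end{equation}
If $P_0\ge0$, then $w$ is bounded in $L^2$ along a minimizing sequence, so $q$ is bounded in $H^d$. The right side of~\eqref{split} is weakly sequentially lower semicontinuous, and a minimum exists. The same argument gives a minimum when $x(T)$ is also prescribed, whatever the sign of $P_0$.

For the converse let $U=0$. It suffices to find, for all large $T$, a curve $v$ with zero initial state and $\Gamma_{[0,T]}(v)<0$, because then $\Gamma_{[0,T]}(q+\alpha v)\to-\infty$ as $\alpha\to\infty$.

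Suppose that \eqref{N} fails. For $v=e^{-\theta t/2}f$ with $f\in C_c^\infty(\R,\R^n)$, Plancherel's theorem gives
\[
2\Gamma_{\R}(v)=\frac1{2\pi}\int_{\R}\chi(-\theta/2+i\omega)\,|\hat f(\omega)|^2d\omega .
\]
The multiplier is even and is negative on an open set. The integral is therefore negative for some real $f\in H^d(\R)$, and by density for some real $f\in C_c^\infty$. Translate its support into $(0,\infty)$. For later use we note that $\Gamma(q+v)+\Gamma(q-v)<2\Gamma(q)$ on $[0,T]$, for every $q$ and large $T$. So in this case $U=0$ has no lifelong minimizer.

Suppose instead that \eqref{N} holds, and let $v$ be the curve of least effort from $0$ to $\xi$ on $[0,T]$. By~\eqref{split},
\[
2e^{-\theta T}\Gamma_{[0,T]}(v)=N_T(\xi)^2+P_0(\xi)\longrightarrow P_0(\xi)\qquad\text{as }T\to\infty .
\]
This settles the case in which $P_0(\xi)<0$ for some $\xi$.

Finally, let $(c_{ij})$ be positive definite. Then \eqref{N} holds, since $\chi(z)=\sum c_{ij}z^i\bar z^j$ on the line. The left side of the last display is at least $c\|v\|^2_{H^d(T-1,T)}\ge c'|\xi|^2$, so $P_0$ is positive definite.\qed

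\medskip
\noindent{\bf Proof of Theorem~\ref{main}, (c)$\Rightarrow$(a) and the estimates}:
We use the strict Kalman--Yakubovich--Popov lemma \cite[Theorem~1]{Rantzer} in the following form. Suppose that $A$ has no imaginary eigenvalue. Let $\mathcal M(x,w)$ be a real quadratic form whose Hermitian extension is positive at $((i\omega-A)^{-1}Bw,w)$ for all complex $w\ne0$ and all $\omega\in\R\cup\{\infty\}$. Then $\mathcal M(x,w)+2x\cdot X(Ax+Bw)$ is positive definite for some real symmetric $X$.

By (c), all eigenvalues of $A$ have positive real part. The form $\mathcal M=|w|^2-\kappa|q|^2$ takes the value $(1-\kappa|\varphi(i\omega)|^{-2})|w|^2>0$ at the points above. Hence every curve satisfies
\begin{equation}
|w|^2-\kappa|q|^2+D(x\cdot Xx)\ge c\,(|x|^2+|w|^2).
\label{storage}
\end{equation}
Along a free curve, $x\cdot Xx$ is nondecreasing and tends to $0$ as $t\to-\infty$. Thus $X\ge0$.

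Let $q$ be minimal on $[0,T]$, and put $Y=\mathcal E+x\cdot Xx$. By~\eqref{storage},
\begin{equation}
\dot Y\ge-\theta\mathcal E+c\,(|x|^2+|w|^2).
\label{Ydot}
\end{equation}
We integrate this inequality once forward and once backward. Since $X\ge0$, we have $\mathcal E\le Y$ and $Y(0)\ge0$, so
\begin{equation}
Y(t)\ge c\int_0^te^{\theta(r-t)}(|x|^2+|w|^2)\,dr .
\label{Ylow}
\end{equation}
Next choose $\epsilon>0$ with $\epsilon\|X\|\le c/2$, and $t_0\ge1$ with $2(\theta+\epsilon)\eta_{t_0}^2\le c/2$. Assume $T\ge t_0$. On $[t_0,T]$, inequality \eqref{Ydot} and Lemma~\ref{minimal}(i) give
\[
\dot Y-\epsilon Y\ge-(\theta+\epsilon)\mathcal E+\tfrac c2|x|^2\ge-C\bigl(M+e^{-\theta t}|x(0)|^2\bigr).
\]
The same lemma gives $Y(T)\le C(M+e^{-\theta T}|x(0)|^2+|x(T)|^2)$. Integrating backward from $T$, we find
\[
Y(t)\le C\bigl(M+e^{-\theta t}|x(0)|^2+|x(T)|^2\bigr),\qquad t_0\le t\le T .
\]
By~\eqref{Ylow}, the state equation and Sobolev's inequality, $|x(t)|^2\le CY(\max\{t,t_0\})$. Therefore
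\begin{equation}
|x(t)|^2\le C\bigl(M+e^{-\theta t}|x(0)|^2+|x(T)|^2\bigr),\qquad 0\le t\le T .
\label{uniform}
\end{equation}

Apply this to minimizers with $x(0)=x^0$ and $x(T)=0$, which exist by the previous proof. They satisfy~\eqref{bound}, and Lemma~\ref{minimal}(iii) yields a lifelong minimizer from $x^0$ with the same bound.

Now let $P_0$ be positive definite, and let $q$ minimize on $\mathscr K_T$. Comparison with the connector from $x^0$ on $[0,1]$ gives $2\Gamma_{[0,T]}(q)\le C|x^0|^2+Me^{\theta T}/\theta$. By~\eqref{split}, $|x(T)|^2\le C(M+e^{-\theta T}|x^0|^2)$. So \eqref{uniform} implies \eqref{bound}, and Lemma~\ref{minimal}(iii) gives the convergent subsequences.\qed

\subsection{Nonexistence}
We first show that, when (c) fails, every state can be reached from far away with an effort that a rebate can cancel.

\begin{lemma}\label{escape}
Let $n\ge2$, $\re\lambda\le0$, $b=\varphi(\lambda)$ and $|b|^2\le\kappa$.
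\begin{enumerate}
\item[(i)] If $b\ne0$, there is $c_0>0$ with the following property. For every $t_*\ge2$, every state $\xi$ is the final state of a curve on $[1,t_*]$ with $|w|^2\le\kappa|q|^2$ and $|x(1)|\ge c_0e^{|\re\lambda|(t_*-2)}|\xi|$.
\item[(ii)] For every $R_1$ there is $\tau\ge2$ such that every state is the final state of a curve on $[1,\tau]$ with $|w|^2\le1+\kappa|q|^2$ and $|x(1)|\ge R_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build the curves backward in time. Choose two coordinates of $q$ that carry at least a fraction $1/n$ of the squared norm of the final state. Combine them into a complex function $\zeta$, and let the other coordinates be free. Write $\varphi(z)-b=(z-\lambda)\sigma(z)$ and $\beta=\sigma(D)\zeta$. Then
\[
|\beta|\le C_\lambda|x|,\qquad \varphi(D)\zeta=b\zeta+\dot\beta-\lambda\beta .
\]

(i) Since $b\ne0$, the polynomials $\varphi$ and $\sigma$ are coprime. A nonzero solution of $\varphi(D)\zeta=0$ therefore cannot have $\beta\equiv0$ on an interval. These solutions form a finite-dimensional space, so the free curve ending at $\xi$ has $|\beta|\ge c_\lambda|\xi|$ at some time in $[t_*-1,t_*]$, with $c_\lambda>0$. Follow the free curve back to that time, and continue with $\varphi(D)\zeta=b\zeta$. On this second part $\dot\beta=\lambda\beta$, which gives the claim.

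(ii) Let $f(\zeta)=(1+|b\zeta|^2)^{1/2}-|b\zeta|$, a positive Lipschitz function. Let $\alpha(t)=\arg\beta(\tau)+(t-\tau)\im\lambda$, with any argument if $\beta(\tau)=0$. Solve
\[
\varphi(D)\zeta=b\zeta-f(\zeta)e^{i\alpha}
\]
backward from the final state. Then $|w|^2\le1+\kappa|q|^2$, and $D(e^{-i\alpha}\beta)=(\re\lambda)e^{-i\alpha}\beta-f(\zeta)$. Since $e^{-i\alpha}\beta\ge0$ at time $\tau$ and $\re\lambda\le0$, we get $|\beta(1)|\ge\int_1^\tau f(\zeta)\,dt$.

If $b\ne0$ and $|\zeta(t_*)|\ge R_1/c_0$ for some $t_*\in[2,\tau]$, replace the curve on $[1,t_*]$ by the one from (i). In all other cases $f(\zeta)$ has a positive lower bound on $[2,\tau]$ that does not depend on $\tau$ or on the final state. It is then enough to take $\tau$ large.
\end{proof}

A rebate depends only on $t$ and $q$. The next lemma allows us to argue with rebates that also depend on the derivatives. From now on $I=[-L,\tau]$ with $L\ge1$ and $\tau\ge2$, and $I'=(0,1)\cup(1,\tau)$.

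\begin{lemma}\label{realize}
Let $\bar\rho(t,q)$ and $g(t,x,w)$ be continuous where $t\in I'$ and zero elsewhere. Assume that $0\le g\le\bar\rho\le1+\kappa|q|^2$ and that $|w|^2-g$ is convex in $w$. Put
\[
F(q)=\int_Ie^{\theta t}\bigl(|w|^2-g(t,x,w)\bigr)dt .
\]
Let $\mathscr C\subset H^d(I,\R^n)$ be weakly compact, and suppose that no curve in $\mathscr C$ minimizes $F$ among the curves with its end states. Then there is $\rho\in C_c^\infty(I'\times\R^n)$, with $0\le\rho\le\bar\rho$, for which no curve in $\mathscr C$ is minimal.

If $g$ is positively homogeneous of degree two in $(x,w)$ and $\bar\rho=\kappa|q|^2$ on $I'$, we may instead require that $\rho$ vanish for $t$ outside a compact subset of $I'$, be smooth where $q\ne0$, and satisfy $\rho(t,2q)=4\rho(t,q)$.
\end{lemma}
\begin{proof}
The functional $F$ is strongly continuous on $H^d$, and it is weakly sequentially lower semicontinuous by convexity in $w$. The weak topology on $\mathscr C$ is metrizable. We write $g[y](t)$ for the value of $g$ along a curve $y$.

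\emph{Choice of channels.} Let $\bar q\in\mathscr C$. By hypothesis and density, there is a smooth $y$ with the same end states and $F(y)<F(\bar q)$. Fix $\Lambda$ strictly between these values. Choose a continuous function $h$, with $0\le h\le g[y]$ and compact support in $\{t\in I':g[y](t)>0\}$, such that
\begin{equation}
\int_Ie^{\theta t}\bigl(|\varphi(D)y|^2-h\bigr)dt<\Lambda .
\label{channel}
\end{equation}
This inequality survives the addition of small connectors on two fixed intervals at the ends of $I$, disjoint from $\supp h$. So $\bar q$ has an open neighborhood $O$ in $\mathscr C$ such that, for each $q\in O$, we have $F(q)>\Lambda$, and some curve with the end states of $q$ equals $y$ on $\supp h$ and satisfies~\eqref{channel}.

Take a finite subcover, with data $(O_j,y_j,h_j,\Lambda_j)$, and define for $\ell=1,2,\dots$
\[
\hat\rho_\ell(t,q)=\min\Bigl\{\bar\rho(t,q),\ \max_jh_j(t)\bigl(1-\ell\,|q-y_j(t)|\bigr)_+\Bigr\}.
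\]
This function is continuous, has compact support in $I'\times\R^n$, and satisfies $\hat\rho_\ell(t,y_j(t))\ge h_j(t)$. Mollifying $(\hat\rho_\ell-1/\ell)_+$ at a small enough scale, we get a smooth $\rho_\ell\ge0$ with $\hat\rho_\ell-2/\ell\le\rho_\ell\le\hat\rho_\ell$.

\emph{Passage to the limit.} Suppose that for every $\ell$ some $q_\ell\in\mathscr C$ is minimal for $\rho_\ell$. Along a subsequence, $q_\ell\rightharpoonup q\in O_j$ for some $j$. For large $\ell$ we have $q_\ell\in O_j$, and the competitor described above gives
\[
\limsup J_I^{\rho_\ell}(q_\ell)\le\Lambda_j .
\]
On the other hand $q_\ell\to q$ uniformly. Hence $\limsup\rho_\ell(t,q_\ell(t))$ is at most the largest $h_i(t)$ for which $y_i(t)=q(t)$, and it is zero if there is no such $i$. On the set $\{q=y_i\}$, the derivatives of $q$ and $y_i$ up to order $d$ agree almost everywhere. Therefore
\begin{equation}
\limsup\rho_\ell(t,q_\ell(t))\le g[q](t)\quad\text{for almost every }t .
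\label{limsup}
\end{equation}
The functions $\rho_\ell(t,q_\ell(t))$ are uniformly bounded. Fatou's lemma and the lower semicontinuity of the effort give $\liminf J_I^{\rho_\ell}(q_\ell)\ge F(q)>\Lambda_j$, a contradiction.

\emph{The homogeneous case.} Here $y_j\ne0$ on $\supp h_j$, so for large $\ell$ the functions $\hat\rho_\ell$ are supported in a fixed annulus in $q$. Replace $\hat\rho_\ell$ by $\max_{r\in\mathbf Z}4^r\hat\rho_\ell(t,2^{-r}q)$, which is still at most $\kappa|q|^2$. Near any $q\ne0$ only finitely many $r$ contribute, uniformly in $\ell$. Now $\hat\rho_\ell/|q|^2$ is a continuous function with compact support on the manifold $I'\times\bigl((\R^n\setminus\{0\})/(q\sim2q)\bigr)$. Approximate it there from below, within $2/\ell$, by a smooth nonnegative function, and multiply by $|q|^2$ to obtain $\rho_\ell$.

The upper bound by $\Lambda_j$ is unchanged. The channels are now the curves $2^ry_i$, with rebates $4^rh_i\le g[2^ry_i]$. So \eqref{limsup} holds as before where $q(t)\ne0$. Where $q(t)=0$ it follows from $\rho_\ell\le\kappa|q|^2$. The same contradiction results.
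\end{proof}

\begin{lemma}\label{block}
Let $n\ge2$, and suppose that $|\varphi(\lambda)|^2\le\kappa$ for some $\lambda$ with $\re\lambda\le0$. For every $R>0$ there are $I=[-L,\tau]$ and $\rho\in C_c^\infty(I'\times\R^n)$, with $0\le\rho\le1+\kappa|q|^2$, such that no minimal curve on $I$ has $|x|\le R$ throughout $[-L,-L+1]$.
\end{lemma}
We call such a pair $(I,\rho)$ an \emph{$R$-block}.
\begin{proof}
Let $\bar\rho=1$ for $t\in(0,1)$, $\bar\rho=1+\kappa|q|^2$ for $t\in(1,\tau)$, and $\bar\rho=0$ otherwise. Call a curve a \emph{candidate} if $|x|\le R$ on $[-L,-L+1]$ and it is minimal on $I$ for some continuous $\rho$ with $0\le\rho\le\bar\rho$. Write $N=N_L$ and $\xi(t)=e^{-tA}x(t)$. Note that $\xi$ is constant along free curves.

\emph{Step 1: choice of $L$.} We claim that $\max_{[0,1]}N(\xi)\to0$ as $L\to\infty$, uniformly in $\tau$ and in the candidate.

On $[-L,0]$ the rebate vanishes, so a candidate solves $\varphi(-\theta-D)\varphi(D)q=0$. The solutions form a finite-dimensional space. The bound on the first unit interval therefore bounds the Cauchy data of $w$ at $-L$ by $CR$. The exponents of the equation $\varphi(-\theta-D)w=0$ have real part at most $-\theta/2$, so
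\[
|w(t)|\le CR(1+L)^de^{-\theta(t+L)/2}\quad\text{on }[-L,0].
\]
The effort on $[-L,0]$ thus tends to zero, and $N(\xi(0))=o(1)$ by~\eqref{steer}.

Fix $t\in[0,1]$, and let $V^2$ be the effort on $[0,t]$. Compare the candidate on $[-L,t]$ with the curve that reaches the state $\xi(t)$ at time $0$ with least effort and is free afterwards. By~\eqref{steer},
\[
V^2-e^\theta\le\bigl(N(\xi(t))+o(1)\bigr)^2 .
\]
Since $\dot\xi=e^{-tA}Bw$, it follows that
\[
N(\xi(t))\le N(\xi(0))+C\eta_LV\le o(1)+C\eta_L\bigl(1+N(\xi(t))\bigr).
\]
As $\eta_L\to0$, the claim is proved. Fix $L$ so that all candidates satisfy $N(\xi)\le1/4$ on $[0,1]$, and so that the right side of~\eqref{steer} is at most $1/4$ when $|\xi_-|\le R$.

\emph{Step 2: choice of $\tau$, $g$ and $\mathscr C$.} By Lemma~\ref{escape}(ii), fix $\tau$ so that every state is the final state of a curve on $[1,\tau]$ with $|w|^2\le1+\kappa|q|^2$ and $N(\xi(1))\ge1/2$. Let $\psi\colon[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Define
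\[
g=\psi\bigl(N(e^{-tA}x)\bigr)\ \text{ for }t\in(0,1),\qquad g=\min\{|w|^2,\,1+\kappa|q|^2\}\ \text{ for }t\in(1,\tau).
\]
On $(1,\tau)$ we have $|w|^2-g=(|w|^2-1-\kappa|q|^2)_+$, which is nonnegative and convex in $w$.

By Lemma~\ref{minimal}(ii), all candidates lie in one closed ball of $H^d(I)$. Let $\mathscr C$ consist of the curves in this ball with $|x(-L)|\le R$ and $N(\xi)\le1/4$ on $[0,1]$. This set is weakly compact and contains all candidates. By Lemma~\ref{realize}, it remains to lower $F$ at each $q\in\mathscr C$ without changing the end states.

\emph{Step 3: a better curve.} Let $F_-$ and $F_+$ be the parts of $F$ over $[-L,1]$ and $[1,\tau]$. For $q\in\mathscr C$ we have $F_-(q)\ge0$, since $\psi$ vanishes along $q$. We deform $q|_{[1,\tau]}$ continuously in two stages, keeping its final state.

In the first stage, for $r$ running from $1$ to $\tau$, keep $q$ on $[r,\tau]$ and extend it freely to $[1,r]$. All these curves have $F_+\le F_+(q)$, and the last one is free on $[1,\tau]$.

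For the second stage, take the curve from Step~2 with the same final state, and write its control as $w=(1+\kappa|q|^2)^{1/2}v(t)$ with $|v|\le1$. For $\alpha$ running from $0$ to $1$, solve the globally Lipschitz equation
\[
\dot x=Ax+\alpha\,(1+\kappa|q|^2)^{1/2}Bv(t)
\]
backward from the final state. The solutions depend continuously on $\alpha$ and have $F_+=0$.

During the deformation $N(\xi(1))$ passes from at most $1/4$ to at least $1/2$. Select a curve with $N(\xi(1))=1/2$. Extend it freely to $[0,1]$, where it has $g=1$, and join it to the initial state of $q$ with least effort on $[-L,0]$. By~\eqref{steer}, the resulting curve has
\[
F_-\le(\tfrac12+\tfrac14)^2-1<0\le F_-(q),\qquad F_+\le F_+(q).\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem~\ref{main}, conclusion}:
Clearly (a) implies (b). Suppose that (c) fails. If \eqref{N} fails, we have seen that $U=0$ contradicts (b). Otherwise Lemma~\ref{block} applies, and we construct $\rho$, with $M=1$, by concatenating blocks.

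Let $T_1=0$. Given $T_j$, place an $R_j$-block on $[T_j,T_{j+1}]$, where $R_j=C_{T_j+1}(1+j)$ and $C_T$ is the constant of Lemma~\ref{minimal}(ii). Each block has length at least $3$, so $T_j\to\infty$ and $\rho$ is smooth. A lifelong minimizer would satisfy $\max_{[0,1]}|x|\le j$ for some $j$. It would then satisfy $|x|\le R_j$ on $[T_j,T_j+1]$, which the $j$th block forbids. Extend $\rho$ by zero to negative times. The environment $u(t)=t$, $U(q,u)=\frac12(1+\kappa|q|^2-\rho(u,q))$ contradicts (b).\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{periodic}}:
It is enough to construct a time-periodic rebate with $M=1$. Indeed, if $\rho$ has period $\Theta$, let $u(t)=(\cos(2\pi t/\Theta),\sin(2\pi t/\Theta))$ and
\[
U(q,ru(t))=\tfrac12\vartheta(r)\bigl(1+\kappa|q|^2-\rho(t,q)\bigr),\qquad r\ge0,
\]
where $\vartheta$ is a smooth function with values in $[0,1]$ that vanishes near $0$ and has $\vartheta(1)=1$.

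\emph{Part (i).} Here $\kappa>0$. After a small change of $\lambda$ we may assume that $\re\lambda<0$ and $0<|\varphi(\lambda)|^2<\kappa$. Let $\delta=1/(4C_2)$, where $C_2$ is the constant of Lemma~\ref{minimal}(ii) for $T=2$. We first build a rebate on $I=[-L,\tau]$ for which every minimal curve satisfies
\begin{equation}
\max_{[\tau-1,\tau]}|x|\le2\delta\max_{[-L,-L+1]}|x| .
\label{shrink}
\end{equation}

Take $\bar\rho=\kappa|q|^2$ on $I'$, with $g=\kappa|q|^2$ on $(0,1)$ and $g=\min\{|w|^2,\kappa|q|^2\}$ on $(1,\tau)$. There is $c_1>0$ such that free curves satisfy $\kappa\int_0^1|q|^2\ge c_1|x(0)|^2$. Fix $L$ with $\eta_L^2<c_1$.

Consider the curves that have $|x|\le1$ on $[-L,-L+1]$ and are minimal on $I$ for some continuous $\rho$ with $0\le\rho\le\bar\rho$. By Lemma~\ref{minimal}(ii) they lie in a closed ball of $H^d(I)$, and they satisfy $|x|\le R_0$ on $[-L,1]$ with $R_0$ independent of $\tau$. Let $\mathscr C$ be the weakly compact set of curves in this ball with $|x|\le R_0$ on $[-L,1]$ and $\max_{[\tau-1,\tau]}|x|\ge\delta$. With $F_\pm$ as before, $F_-\ge-\kappa R_0^2e^\theta$ on $\mathscr C$.

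Let $\tau\ge3$ and $q\in\mathscr C$, and choose $t_*\in[\tau-1,\tau]$ with $|x(t_*)|\ge\delta$. Keep $q$ on $[t_*,\tau]$, and use the curve of Lemma~\ref{escape}(i) on $[1,t_*]$. This does not increase $F_+$. Extend the new curve freely to $[0,1]$, and join it to the initial state of $q$ with least effort. Its state $\xi$ at time $0$ tends to infinity with $\tau$, uniformly in $q$, and by~\eqref{steer} it has
\[
F_-\le(\eta_L|\xi|+CR_0)^2-c_1|\xi|^2 .
\]
Fix $\tau$ so large that this is less than $-\kappa R_0^2e^\theta$. The homogeneous case of Lemma~\ref{realize} then gives a rebate for which no curve of $\mathscr C$ is minimal. Thus a minimal curve with $|x|\le1$ on the first unit interval has $|x|<\delta$ on the last one. Since $\rho(t,2q)=4\rho(t,q)$, multiplication by $2^r$, $r\in\mathbf Z$, preserves minimality, and \eqref{shrink} follows. We call this a \emph{contracting block}. The scaling identity also shows that $\rho$ is $C^1$ and that its Hessian in $q$ is bounded on $q\ne0$, so $\nabla_q\rho$ is globally Lipschitz in $q$.

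Let one period consist of a $1$-block followed by $Z$ contracting blocks, and suppose that $q$ is a lifelong minimizer. Call the maximum of $|x|$ over the first unit interval of a block its \emph{entry size}. The rebate vanishes on every such interval. By~\eqref{shrink} and Lemma~\ref{minimal}(ii) with $M=0$ and $T=2$, the entry size of the block after a contracting block is at most half that of the contracting block.

Let $r_j$ be the entry size of the $j$th $1$-block. By Lemma~\ref{minimal}(ii), the next block has entry size at most $C'(1+r_j)$, with $C'$ independent of $j$, $Z$ and $q$. Choose $Z$ with $2^{-Z}C'\le1/3$. Then $r_{j+1}\le(1+r_j)/3$, so $r_j\le1$ for large $j$. This contradicts the definition of a $1$-block.

\emph{Part (ii).} If \eqref{N} fails, take $U=0$. Otherwise take $\kappa=0$. All roots of $\varphi$ have negative real part, so Lemma~\ref{block} applies. There is also a norm $|\cdot|_*$ for which $e^A$ has operator norm $\alpha<1$.

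Let $q$ be a lifelong minimizer for any rebate with $0\le\rho\le1$. By Lemma~\ref{minimal}(i), as $j\to\infty$,
\[
\|w\|_{L^2(j-1,j)}\le C+o(1)\,(1+|x(j)|).
\]
The state equation then gives $|x(j)|_*\le\alpha|x(j-1)|_*+C+o(1)(1+|x(j)|_*)$. Hence $\limsup_j|x(j)|_*\le C/(1-\alpha)$. Using the bound on $w$ once more, $\limsup_{t\to\infty}|x(t)|\le C''$, where $C''$ does not depend on $\rho$ or $q$.

The periodic repetition of a $(C''+1)$-block therefore has no lifelong minimizer. The corresponding potential is smooth, and both $U$ and $\nabla_qU$ are bounded. Replacing $U$ by $r^2U(q/r,u)$ multiplies the minimal curves by $r$, and for small $r>0$ it gives the required bounds.\qed

\end{document}
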